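\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mh}{\widehat{M}}
\title{A Short Proof of the Regret Bound for Social Learning\\ in Multi Agent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sankararaman, Ganesh and Shakkottai gave a gossip algorithm for $n$ agents playing a common $K$ armed bandit with gap $\Delta$. In $T$ plays, each agent sends a number of messages logarithmic in $T$, and its regret grows at most like $(\lceil K/n\rceil+\log n)\log(T)/\Delta$. We give a short, self-contained proof of this guarantee, with a smaller leading constant. A union bound reduces the early stage of the algorithm to noiseless rumor spreading. That process is controlled by one inequality: the ratio of uninformed to informed agents contracts in expectation by a factor $e^{-1/2}$ in every round. The late stage is bounded phase by phase, with no stopping times.

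The original statement needs corrections to the constant in its message count, and to its regret bound when gaps are close to $1$. We prove the corrected theorem for all instances, recover the printed regret inequality exactly when all gaps are at most $0.9$, and show by examples that corrections are unavoidable.
\end{abstract}

\section{Introduction}

When many agents face the same Multi Armed Bandit (MAB), they can divide the work of exploration. Sankararaman, Ganesh and Shakkottai \cite{SGS} showed that this is possible even if an agent can only pass the name of an arm, occasionally, to a random peer. Their analysis is long because learning, gossip and asynchronous clocks interact. Our aim is to show that the three can be estimated separately.

\subsection{Model Overview}

Each agent starts with its own share of the arms, and plays only arms that it knows. In an early stage, it repeatedly tests these arms and recommends the winner to a random agent. In a late stage, it runs UCB over phases of doubly exponential length, and recommends the arm it played most in the preceding phase.

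\subsection{Main Result}

We reprove the main theorem of \cite{SGS}. On every instance, our bound (Theorem \ref{thm:main}) implies the inequality at which the proof in \cite{SGS} arrives. The inequality displayed in their theorem is slightly different, and is false for some instances with a gap near $1$. We derive it too, with its exact constants, whenever no gap exceeds $0.9$. Section \ref{sec:discussion} lists all departures from the printed statement.

\subsection{Comparison with the Original Proof}

Appendices A--C of \cite{SGS} contain twenty numbered results, three of them quoted from the bandit literature. Our Appendices A--C contain six. The only outside estimates we use are the Hoeffding and Chernoff inequalities. The savings come from three places.

\medskip\noindent\textbf{1. No virtual system} - In \cite{SGS}, an early recommendation is allowed to fail with probability $1/100$. This leads to an auxiliary system that discards arms, a noisy and delayed rumor process, and two couplings. In fact, the early phases are so long that, with high probability, no informed agent errs at all. An induction on the actual sample path then suffices.

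\medskip\noindent\textbf{2. One potential} - The spreading time is bounded in \cite{SGS} through moment generating functions, in three regimes. We use one first moment computation, valid from the first informed agent to the last and for every $n\ge2$.

\medskip\noindent\textbf{3. No waiting times} - In place of the law of the time at which an agent learns the best arm, we bound the probability that it lacks this arm in a fixed phase. We never condition on the success or failure of the early stage.

\medskip\noindent\textbf{Organization of the Paper} - Sections \ref{sec:setting} and \ref{sec:algo} recall the model and the algorithm. Section \ref{sec:main} states the result, Section \ref{sec:sketch} outlines the argument, and Section \ref{sec:related} describes its sources. The complete proof is in Appendices \ref{app:analysis}--\ref{app:rumor}, with tail bounds in Appendix \ref{app:tails}. Appendix \ref{app:printed} serves only to compare our statement with the printed one.

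\section{Problem Setting}\label{sec:setting}

There are $n\ge1$ agents and $K\ge2$ Bernoulli arms, with unknown means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Write $\Delta_a=\mu_1-\mu_a$ and $\Delta=\Delta_2$. Logarithms without a base are natural.

\medskip\noindent\textbf{System Model} - The agents have independent Poisson clocks of rate one, whose ticks are called \emph{epochs}. Let $t_i(k)$ be the time of the $k$th epoch of agent $i$. At each of its epochs, an agent plays an arm and may send one arm-id. The message arrives at once, at a uniformly chosen other agent. Clocks, rewards and recipients are all independent. If $n=1$, nothing is sent.

\medskip\noindent\textbf{Performance Metric} - The regret $R_I^{(T)}$ of agent $I$ is the sum of the gaps $\Delta_a$ of the arms it plays in its first $T$ epochs.

\medskip\noindent\textbf{Model Assumptions} - As in \cite{SGS}, the agents are given a number $\varepsilon$ with $0<\varepsilon\le\Delta$.

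\section{Algorithm}\label{sec:algo}

\subsection{Notation}

Put $b=\lceil K/n\rceil$, $D=\max(K,\sqrt n)$ and $\lambda=\max(\log(1/\varepsilon),1/10)$. The parameters are
\[
M=\lceil361\log n\rceil+1,\qquad m=2M+b,\qquad
L=\Big\lceil\frac{18Mm\log(100m)}{\varepsilon^2}\Big\rceil,\qquad
T_0=\Big\lceil\frac{D^2\lambda}{\varepsilon^2}\Big\rceil,
\]
and the UCB parameter is $3$. These are the choices of \cite{SGS}, apart from the floor $1/10$ on $\lambda$, which has no effect when $\varepsilon\le0.9$. For $j\ge0$, let
\[
x_j=2^{2^j},\qquad S_j=T_0x_j/2,\qquad T_j=S_j-S_{j-1}\quad(\text{with }S_{-1}=0).
\]

\subsection{Algorithm Description}

An agent $i$ goes through phases $j=-M,-M+1,\dots$. In phase $j$ it plays from a set $A_i^{(j)}$, and uses only rewards observed in that phase. At the last epoch of the phase, it adds all arms received so far to its set. Ties are broken by any rule based on the agent's past.

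\medskip\noindent\textbf{Initialization} - The sets $A_i^{(-M)}$ are consecutive blocks of $b$ arms, taken modulo $K$. They cover all arms, so we may fix an agent $z$ with $1\in A_z^{(-M)}$.

\medskip\noindent\textbf{Early-Phase} - A phase $j<0$ consists of $L$ round-robin plays. At its last epoch, the agent sends an arm of highest empirical mean.

\medskip\noindent\textbf{Late-Phase} - A phase $j\ge0$ has $T_j$ plays, and so ends at epoch $ML+S_j$. The agent first tries each arm of its set once, in any order. After that, at step $k$ of the phase, it plays an arm maximizing the index $\hat\mu_a+\sqrt{3\log(k)/N_a}$, where $\hat\mu_a$ is the mean of the $N_a$ samples of arm $a$ seen so far in the phase. The most played arm of phase $j$ is denoted by $O_i^{(j+1)}$. In phase $j\ge1$, the agent sends $O_i^{(j)}$ at each of the first $\min(n2^j,T_j)$ epochs.\footnote{The prose and pseudocode of \cite{SGS} differ slightly. We take the phase boundaries from their pseudocode and analysis, and the messaging rule from their prose.}

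\subsection{Remarks on the Algorithm}

We generate rewards from independent i.i.d.\ sequences, one for each agent, phase and arm. We draw the recipients of a phase's messages when that phase begins. At that moment the set of arms is fixed and the phase's rewards are untouched. Hence any estimate for a single player with a fixed set of arms applies to the phase, conditionally on the past.

\section{Main Result}\label{sec:main}

Let $\Mh=2M+\lceil3K/n^2\rceil+\lceil K/n\rceil$ and $w=\min(K,\Mh)$. Let $h=\log_2\log_2(2T/T_0)$ if $T\ge T_0$, and $h=0$ otherwise.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $K\ge2$ and $0<\varepsilon\le\Delta$, every agent $I$ and every $T\ge1$,
\begin{equation}\label{eq:main}
\E[R_I^{(T)}]\le\Delta_KML+w\Big(\frac{12}{\Delta}\big(3\log T+h\log T_0\big)+3h+6\Big)+\frac{T_0}{n^3}.
\end{equation}
In its first $T$ epochs, an agent sends at most $M+4n\log_2(2T/T_0)\one_{T\ge T_0}$ messages.
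\end{theorem}

To express this in the form used in \cite{SGS}, put $\theta_n=150n^{-3}\log n$ for $n\ge29$, and $\theta_n=1$ for $n<29$.

\begin{corollary}\label{cor:printed}
On every instance,
\begin{equation}\label{eq:derived}
\E[R_I^{(T)}]\le\frac{48\Mh}{\Delta}\log T+ML+8T_0\theta_n+2h\Mh\Big(\frac{12}{\Delta}\log T_0+1+\frac{\pi^2}{3}\Big).
\end{equation}
If $\Delta_K\le0.9$, then also
\begin{equation}\label{eq:printed}
\E[R_I^{(T)}]\le\frac{48\Mh}{\Delta}\log(T-T_0)\one_{T>T_0}+ML+8T_0\theta_n
+2h\Big(\frac{12}{\Delta}\log\frac{T_0}{2}+\Mh\Big(1+\frac{\pi^2}{3}\Big)\Big).
\end{equation}
\end{corollary}

\subsection{Discussion}\label{sec:discussion}

Inequality \eqref{eq:derived} is the sum of the three terms computed in Appendix A of \cite{SGS}. Inequality \eqref{eq:printed} is the one displayed in their Theorem 1. That theorem cannot be proved word for word, for three reasons. Each is established in Appendix \ref{app:examples}.
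\begin{enumerate}
\item Its message count, $M+n\log(T/T_0)\one_{T\ge T_0}$, is too small by a constant factor. The constant in Theorem \ref{thm:main} is sharp.
\item Inequality \eqref{eq:printed} can fail when gaps are close to $1$, because it does not charge for UCB exploration before epoch $T_0$. Inequalities \eqref{eq:main} and \eqref{eq:derived} cover these instances.
\item With no floor on $\lambda$, the parameter $T_0$ falls to $1$ as $\varepsilon\to1$. The coefficient of $\log T$ can then exceed any fixed multiple of $\Mh/\Delta$.
\end{enumerate}

\section{Proof Sketch}\label{sec:sketch}

Let $n\ge2$. Set $U_0=\{z\}$. For $1\le r\le\lfloor M/2\rfloor$, obtain $U_r$ from $U_{r-1}$ by adding the recipient of the $(2r-1)$th message of each agent in $U_{r-1}$. These sets depend on the recipients alone, and not on the contents or times of the messages. A sample path is \textbf{Good} if the following four events hold.
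\begin{itemize}
\item \emph{Event $\mathcal E_1$} - $t_i(rL)<t_{i'}((r+1)L)$ for all agents $i,i'$ and all $1\le r<M$.
\item \emph{Event $\mathcal E_2$} - No agent is the recipient of more than $2M$ early-phase messages.
\item \emph{Event $\mathcal E_3$} - Whenever an agent plays an early phase with at most $m$ arms, one of which is arm $1$, it recommends arm $1$.
\item \emph{Event $\mathcal E_4$} - $U_{\lfloor M/2\rfloor}$ contains every agent.
\end{itemize}

\subsection{Late-Stage Analysis}

One tail bound for UCB controls both the regret of a phase and the chance of a wrong recommendation. Counting wrong recommendations shows that an agent meets at most $\Mh$ sub-optimal arms on average. It remains to pay for phases played without arm $1$. While $x_j\le n^{80}$, the probability of not being Good is small enough for this. For larger $j$, the messages sent by $z$ in the two preceding phases suffice. They all fail with probability of order $e^{-(3/4)2^j}$, while the phase has length at most $T_0e^{(\log2)2^j}$, and $3/4>\log2$.

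\subsection{Early-Stage Analysis}

The first three events follow from standard tail bounds. Together they force arm $1$ to travel along the sets $U_r$. These sets form the classical push process, and the potential $n/|U_r|-1$ shows that they soon contain everyone.

\section{Related Work}\label{sec:related}

The model, the algorithm and the theorem are due to \cite{SGS}, which contains the only earlier proof known to us. We keep several of its ideas: the split of the regret into three terms, the events that synchronize clocks and limit incoming messages, the use of alternate rounds to absorb delay, and the reliance on the initial holder of the best arm when the early stage fails.

Chawla, Sankararaman, Ganesh and Shakkottai \cite{CSGS} remove the $\log n$ from the coefficient of $\log T$, and Newton, Ganesh and Reeve \cite{NGR} attain the optimal asymptotic constant. Both papers study different algorithms, in which agents pull recommendations and discard arms. Their proofs wait for a random phase after which informed agents recommend correctly, and then study noiseless spreading. Event $\mathcal E_3$ makes the same separation from the first phase on.

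Our UCB lemma is the standard argument of Auer, Cesa-Bianchi and Fischer \cite{ACF}, in the tail form of Audibert, Munos and Szepesv\'ari \cite{AMS}. Its use for the most played arm follows Bubeck, Munos and Stoltz \cite{BMS}.

The logarithmic spreading time of the push process goes back to Frieze and Grimmett \cite{FG} and Pittel \cite{Pit}. Doerr and Kostrygin \cite{DK} and Out, Rivera, Sauerwald and Sylvester \cite{ORSS} give general methods, which treat growth and saturation separately. These results are asymptotically sharper than Theorem \ref{thm:rumor}, whose merit is that it is explicit and quick to prove. Contracting potentials are familiar from gossip averaging, for instance in Kempe, Dobra and Gehrke \cite{KDG}. Ours is in that spirit, being the $\chi^2$-divergence of the uniform law on the informed agents from the uniform law on all agents.

\section{Conclusion and Open Problems}

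The guarantee of \cite{SGS} follows from a tail bound for UCB, a comparison of two clocks, and a one-step contraction for rumor spreading. We have not optimized the thresholds $0.9$ and $1/10$. Our argument also uses the large constants in $M$ and $L$. It would be interesting to obtain a similar bound for the much smaller values used in the simulations of \cite{SGS}.

\appendix

\section{Analysis of the Algorithm}\label{app:analysis}

Fix an agent $I$. All that we need from the early stage is the following lemma, proved in Appendix \ref{app:early}.

\begin{lemma}\label{lem:good}
Let $n\ge2$. On a Good path, $1\in A_i^{(0)}$ for every $i$. Moreover, $\Prob[\text{not Good}]\le n^{-86}$.
\end{lemma}

\begin{lemma}\label{lem:ucb}
Run the late-phase rule for $\ell\ge1$ steps on a fixed set $A$ containing arm $1$. Let $N_a$ be the number of plays of an arm $a\ne1$. Then $\Prob[N_a>s]\le s^{-4}$ for every positive integer $s\ge12\log(\ell)/\Delta_a^2$. The expected regret is at most $(|A|-1)(12\log(\ell)/\Delta+3)$.
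\end{lemma}

\begin{proof}
We may assume $2\le s<\ell$. If $N_a>s$, then at some step $k\in(s,\ell]$, arm $a$ has $s$ samples and an index at least that of arm $1$. So either the index of $a$ is at least $\mu_1$, or the index of arm $1$ is below $\mu_1$.

In the first case, since $\sqrt{3\log(k)/s}\le\Delta_a/2$, the first $s$ samples of $a$ have mean at least $\mu_a+\Delta_a/2$. By Hoeffding's inequality, this has probability at most $e^{-s\Delta_a^2/2}\le\ell^{-6}$. In the second case, for some $u<k$, the first $u$ samples of arm $1$ have mean below $\mu_1-\sqrt{3\log(k)/u}$. For given $k$ and $u$, this has probability at most $k^{-6}$. Thus
\[
\Prob[N_a>s]\le\ell^{-6}+\sum_{k>s}k^{-5}\le s^{-6}+\tfrac14s^{-4}\le s^{-4}.
\]
Summing over $s$ gives $\E[N_a]\le12\log(\ell)/\Delta_a^2+1+\sum_{s\ge1}s^{-4}$. Multiply by $\Delta_a$ and sum over $a$.
\end{proof}

Let $r_j=T_j/T_0$. This sequence begins $1,1,6,120,32640$, and $r_j\ge x_j/3$ for $j\ge2$. Call phase $j$ \emph{long} if $Dr_j\ge2000$. All phases $j\ge4$ are long, and if $K\ge2000$ then all late phases are long.

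\begin{proposition}\label{prop:opinion}
Suppose phase $j$ is long and $1\in A_i^{(j)}$. Given the past at the start of that phase, $O_i^{(j+1)}\ne1$ with probability at most $p_j:=11^4D^{-3}r_j^{-4}$. These numbers satisfy
\[
n\sum_{j\text{ long}}p_j\le17,\qquad\qquad p_j\le e^{-2^{j+1}}\quad\text{for }j\ge4.
\]
\end{proposition}

\begin{proof}
Put $y=Dr_j\ge2000$ and $s=\lceil T_j/K\rceil-1$. Then $s\ge(y\lambda-1)/\varepsilon^2\ge y/11$. Also $T_0\le D^2(\lambda+1)\varepsilon^{-2}\le D^2e^{3\lambda}$, so $\log T_j\le2\log y+3\lambda$. Since $\lambda\ge1/10$,
\[
s\Delta^2\ge y\lambda-1\ge36\lambda+\frac{y-46}{10}\ge36\lambda+24\log y\ge12\log T_j.
\]
The most played arm has more than $s$ plays. By Lemma \ref{lem:ucb}, it is sub-optimal with probability at most $Ks^{-4}\le p_j$.

For a long phase, $n\le D^2$ gives $np_j\le11^4/(2000r_j^3)\le8r_j^{-3}$, and these bounds sum to less than $17$. For $j\ge4$, we have $p_j\le(33^4/8)x_j^{-4}\le\exp(12-2.75\cdot2^j)\le e^{-2^{j+1}}$.
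\end{proof}

\begin{proposition}\label{prop:arms}
The number $W$ of sub-optimal arms in $\bigcup_jA_I^{(j)}$ satisfies $\E[W]\le w$.
\end{proposition}

\begin{proof}
Always $W\le K$, which settles $n=1$. Let $n\ge2$. Agent $I$ starts with $b$ arms, and is the recipient of $M$ early-phase messages on average. Any other arm it learns was the most played arm of some agent in some late phase.

The phases that are not long supply at most $\min(4n,2000)$ such arms: each agent has at most four of them, and none if $K\ge2000$. For the long phases, count the pairs $(i,j)$ with $1\in A_i^{(j)}$ and $O_i^{(j+1)}\ne1$. Their expected number is at most $17$, and on a Good path they account for every remaining sub-optimal arm. Hence
\[
\E[W]\le b+M+\min(4n,2000)+17+Kn^{-86}\le\Mh.
\]
The last step uses $\min(4n,2000)+17\le361\log n$. By concavity and monotonicity of the logarithm, this need only be checked at $n=2$ and $n=500$.
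\end{proof}

\begin{proposition}\label{prop:missing}
$\sum_{j\ge0}T_j\,\Prob[1\notin A_I^{(j)}]\le T_0/n^3$.
\end{proposition}

\begin{proof}
We may assume $I\ne z$, so $n\ge2$. The phases with $x_j\le n^{80}$ have total length at most $T_0n^{80}/2$. By Lemma \ref{lem:good}, they contribute at most $T_0/(2n^6)$.

Now let $x_j>n^{80}$, which forces $j\ge7$. Let $k\in\{j-2,j-1\}$. Since $n\le10T_0$ and $k\ge5$, we have $S_{k-1}+n2^k\le S_k/2$. So agent $z$ sends $n2^k$ messages in phase $k$, all by its epoch $ML+S_k/2$. Let $F_k$ be the event that none of them carries arm $1$ to $I$. Given the past at the start of phase $k-1$ of agent $z$, Proposition \ref{prop:opinion} bounds the probability of $F_k$ by
\[
p_{k-1}+\Big(1-\frac1{n-1}\Big)^{n2^k}\le2e^{-2^k}.
\]
As $F_{j-2}$ is determined at the start of phase $j-2$ of agent $z$, we get $\Prob[F_{j-2}\cap F_{j-1}]\le4e^{-(3/4)2^j}$.

Outside this event, $1\in A_I^{(j)}$ unless $t_z(ML+S_{j-1}/2)\ge t_I(ML+S_{j-1})$. The crude bounds $L\le Mm^2/\varepsilon^2$, $m\le(M+1)K$ and $M+1\le n^8$ give
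\[
ML\le n^{32}K^2/\varepsilon^2\le10n^{32}T_0\le T_0\sqrt{x_j}/2=S_{j-1}.
\]
By Lemma \ref{lem:clock}, the clocks are therefore in the wrong order with probability at most $e^{-S_{j-1}/32}\le e^{-2^j}$. Altogether,
\[
\Prob[1\notin A_I^{(j)}]\le5e^{-(3/4)2^j}\le5x_j^{-1.08}.
\]
These phases thus contribute at most $\frac52T_0\sum_{x_j>n^{80}}x_j^{-0.08}$. The first term of the sum is below $n^{-6.4}$, and each later term is the square of the one before. So the contribution is at most $5T_0n^{-6.4}\le T_0/(2n^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both claims are clear if $T\le ML$. Otherwise, let $J\ge0$ be the phase containing epoch $T$. If $J\ge1$, then $S_{J-1}<T$, so
\begin{equation}\label{eq:J}
2^{J-1}\le\log_2(2T/T_0),\qquad J-1\le h.
\end{equation}

\noindent\textbf{Term 1:} The early stage costs at most $\Delta_KML$.

\medskip\noindent\textbf{Term 2:} Let $\ell_j$ be the number of plays in phase $j$ up to epoch $T$. By Lemma \ref{lem:ucb} and Proposition \ref{prop:arms}, the late phases in which $I$ has arm $1$ cost at most
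\[
w\sum_{j=0}^J\Big(\frac{12}{\Delta}\log\ell_j+3\Big)
\]
in expectation. There are at most $h+2$ summands. The last two $\ell_j$ are at most $T$ each. If $J\ge2$, the product of the others is at most
\[
T_0^{J-1}x_0\cdots x_{J-2}=T_0^{J-1}x_{J-1}/2\le T_0^hT.
\]
Hence $\sum_j\log\ell_j\le3\log T+h\log T_0$, which gives the middle term of \eqref{eq:main}.

\medskip\noindent\textbf{Term 3:} By Proposition \ref{prop:missing}, the late phases in which $I$ lacks arm $1$ cost at most $T_0/n^3$ in expectation.

\medskip
This proves \eqref{eq:main}. The number of messages is at most $M+n\sum_{j=1}^J2^j$, so the second claim follows from \eqref{eq:J}.
\end{proof}

\section{Early Stage Analysis - Proof of Lemma \ref{lem:good}}\label{app:early}

\noindent\textbf{A Good path informs everyone} - By $\mathcal E_1$, every agent fixes its last early-phase set before any agent enters the late stage. By $\mathcal E_2$, all early-phase sets therefore have at most $b+2M=m$ arms.

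We claim that every agent in $U_r$ has arm $1$ in its set after its epoch $2rL$. This holds for $r=0$. If it holds for $r-1$, then by $\mathcal E_3$ each agent in $U_{r-1}$ sends arm $1$ at its epoch $(2r-1)L$. By $\mathcal E_1$, this message arrives before the recipient's epoch $2rL$, which proves the claim for $r$. Taking $r=\lfloor M/2\rfloor$ and using $\mathcal E_4$ gives $1\in A_i^{(0)}$ for all $i$.

\medskip\noindent\textbf{A path is Good with high probability} - We bound the four failure probabilities separately.
\begin{enumerate}
\item By Lemma \ref{lem:clock}, each inequality in $\mathcal E_1$ fails with probability at most $e^{-L/(4M)}\le e^{-2M}$. So $\Prob[\mathcal E_1^c]\le n^2Me^{-2M}$.
\item The number of early-phase messages addressed to a given agent is binomial with mean $M$. By Chernoff's inequality, $\Prob[\mathcal E_2^c]\le ne^{-M/3}$.
\item In an early phase with at most $m$ arms, each arm is sampled at least $\lfloor L/m\rfloor\ge(4M+2\log m)/\Delta^2$ times. If arm $1$ is present and is not recommended, then either its empirical mean is too low by at least $\Delta/2$, or that of another arm is too high by at least $\Delta/2$. By Hoeffding's inequality, this has probability at most $me^{-2M-\log m}=e^{-2M}$. So $\Prob[\mathcal E_3^c]\le nMe^{-2M}$.
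\item Since $\lfloor M/2\rfloor\ge180\log n$, Theorem \ref{thm:rumor} below gives $\Prob[\mathcal E_4^c]\le n^{-88}$.
\end{enumerate}
As $M\ge361\log n$, each bound is at most $n^{-88}$. Their sum is at most $4n^{-88}\le n^{-86}$. \qed

\begin{theorem}\label{thm:rumor}
Start with one informed agent among $n\ge2$. In each round, let every informed agent inform one other agent, chosen uniformly and independently. The set $U_r$ of agents informed after $r$ rounds satisfies $\Prob[|U_r|<n]\le(n-1)^2e^{-r/2}$.
\end{theorem}

\section{Proof of Theorem \ref{thm:rumor}}\label{app:rumor}

Let $\Phi_r=n/|U_r|-1$. Condition on $U_r$, and put $u=|U_r|$ and $y=\min(2u/n,1)$. Let $X$ be the number of agents newly informed in the next round. The informed set at most doubles, so $u+X\le yn$, and
\[
\Phi_r-\Phi_{r+1}=\frac{nX}{u(u+X)}\ge\frac{X}{uy}.
\]
Each of the $n-u$ uninformed agents is reached with probability
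\[
1-\Big(1-\frac1{n-1}\Big)^u\ge1-e^{-y/2}\ge(1-e^{-1/2})\,y,
\]
where the last step is concavity on $[0,1]$. The expected decrease of $\Phi$ is thus at least $(1-e^{-1/2})(n-u)/u$. In other words,
\[
\E[\Phi_{r+1}\mid U_r]\le e^{-1/2}\,\Phi_r.
\]
So $\E[\Phi_r]\le(n-1)e^{-r/2}$. Since $|U_r|<n$ implies $\Phi_r\ge1/(n-1)$, Markov's inequality finishes the proof. \qed

\section{Interpretation of the Result}\label{app:printed}

\subsection{Proof of Corollary \ref{cor:printed}}

Note that $\theta_n\ge n^{-3}$. Inequality \eqref{eq:derived} is trivial for $T=1$. For $T\ge2$, it follows from \eqref{eq:main} term by term, because $6\le12\log T$.

For \eqref{eq:printed}, put $\Lambda=\log(T-T_0)\one_{T>T_0}$. We use the elementary bounds
\[
h^2\le3\log(2T),\qquad \log T\le\Lambda+\log(2T_0),\qquad w/\Delta\le K/\varepsilon\le\sqrt{10T_0},
\]
the first of which comes from $h^2\le2\cdot2^h$. The last term of \eqref{eq:printed} is at least $3hw$. This is clear if $T_0\ge2$. If $T_0=1$, then $\Delta\ge2/\sqrt{10}$, and it follows from $12\log(2)/\Delta<14<2\Mh$. Since $\Delta_K\le0.9$, it now suffices to show that
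\begin{equation}\label{eq:goal}
\frac{12w}{\Delta}B\le\frac{48\Mh}{\Delta}\Lambda+\frac{ML}{10}+\frac{7T_0}{n^3},
\qquad\text{where } B=3\log T+h\log T_0+\tfrac12.
\end{equation}

\noindent\textbf{Case $n\ge2$} - We have $h\log T_0\le h^2/4+\log^2T_0\le\log(2T)+\log^2T_0$, so $B\le4\Lambda+(2+\log T_0)^2$. It remains to absorb $Q=12w(2+\log T_0)^2/\Delta$. If $T_0\le n^{100}$, then $12(2+\log T_0)^2\le12(103\log n)^2\le M^2$. As $w\le4m$, this gives $Q\le4mM^2/\varepsilon\le ML/10$. If $T_0>n^{100}\ge2^{100}$, then
\[
Q\le38\sqrt{T_0}\,(2+\log T_0)^2\le T_0^{0.97}\le T_0/n^3.
\]

\noindent\textbf{Case $n=1$} - The regret is at most $T$, so \eqref{eq:printed} is trivial unless $T>ML+8T_0$. In that case $T-T_0>\max(400,7T/8)$, and hence $\log(2T)\le\Lambda+1\le4\Lambda/3$. From $h\log T_0\le3h^2+\frac1{12}\log^2T_0$ we get $B\le16\Lambda+\frac1{12}\log^2T_0$. Now \eqref{eq:goal} follows, because $w=K\le\Mh/4$ and $\sqrt{10T_0}\log^2T_0\le7T_0$. \qed

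\subsection{Why the Printed Statement Must Be Corrected}\label{app:examples}

\noindent\textbf{1. The message count} - Fix $n\ge2$, take $T=ML+S_{j-1}+n2^j$, and let $j\to\infty$. Then $\log_2T=2^{j-1}+O(1)$. By epoch $T$, an agent has sent $M+n(2^{j+1}-2)=(4+o(1))\,n\log_2T$ messages.

\medskip\noindent\textbf{2. Inequality \eqref{eq:printed} with gaps near $1$} - Let $n$ be a large square, $K=n^{3/2}$ and $\varepsilon=1/2$, so that $b=\sqrt n$. Take $T=ML+b$. Then $T=O(\sqrt n\log^3n)$, which is less than $T_0=\Theta(n^3)$. The right side of \eqref{eq:printed} is therefore $ML+O(\log n)$, and does not depend on the means.

Every set has at least $b$ arms. So arm $1$ is played at most $M\lceil L/b\rceil=O(\log^3n)$ times in the early stage, and at most once in the next $b$ epochs. The regret is thus at least $\Delta(ML+\sqrt n-O(\log^3n))$. Taking $n$ large, and then $\Delta$ close to $1$, contradicts \eqref{eq:printed}.

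\medskip\noindent\textbf{3. The floor on $\lambda$} - Suppose that $\lambda=\log(1/\varepsilon)$. For a large $j$, take $b=r_j$, $n=r_{j+1}$ and $K=nb$. The initial sets are disjoint, and $b\le\sqrt n$, so $\Mh=O(\sqrt n)$. Choose $\varepsilon=\Delta$ so close to $1$ that $T_0=1$.

Phase $j$ now has $b$ plays. Let each agent try its own initial arms first, as the algorithm permits. The $n$ arms $O_i^{(j+1)}$ are then distinct, and each is sent $n$ times in phase $j+1$. Each other agent reaches $I$ with probability at least $1-1/e$. So $I$ eventually knows at least $(n-2)/2$ sub-optimal arms on average.

Consider a later phase, of length $\ell\to\infty$. The last play of its most played arm occurs at a step $k\ge\ell/K$, with index at most $1+o(1)$. No other index is larger at that step, so every arm in the set has been played at least $(3-o(1))\log\ell$ times. Hence
\[
\limsup_{T\to\infty}\frac{\E[R_I^{(T)}]}{\log T}\ge\frac{\Delta(n-2)}{2},
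\]
whereas $\Mh/\Delta=O(\sqrt n)$.

\section{Useful Tail Bounds}\label{app:tails}

We use two standard inequalities \cite{Hoe}. \emph{Hoeffding:} if $\bar X$ is the average of $s$ independent Bernoulli variables of mean $\mu$, and $t\ge0$, then $\Prob[\bar X\ge\mu+t]$ and $\Prob[\bar X\le\mu-t]$ are each at most $e^{-2st^2}$. \emph{Chernoff:} a binomial variable of mean $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.

\begin{lemma}\label{lem:clock}
For distinct agents $i,i'$ and integers $1\le a<c$, we have $\Prob[t_i(a)\ge t_{i'}(c)]\le e^{-(c-a)^2/(4c)}$.
\end{lemma}

\begin{proof}
Merge the two clocks. The owners of successive ticks are independent fair coin flips. On the stated event, at most $a$ of the first $a+c$ ticks belong to $i$. By Hoeffding's inequality, this has probability at most $e^{-(c-a)^2/(2(a+c))}$.
\end{proof}

\end{document}
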